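\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newcommand{\Fc}{F_{\text{cat}}}
\newcommand{\cost}{\overline{\mathcal C}}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}

\title{Linear read-out of optimal codes for two equal-variance Gaussian categories:\\ a discrete series of lossless exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
In population models of categorical perception, the code is optimized for an ideal decoder, whereas decisions are taken from a weighted sum of spikes. We ask when this sum can do as well as the ideal decoder. We consider two Gaussian categories of equal variance on a bounded stimulus interval, independent Poisson cells with freely chosen tuning curves, and the leading term of the Bayes cost at high signal-to-noise ratio. Under a budget on the mean $\alpha$th power of the neural Fisher information, the optimal code is known to follow the categorical Fisher information raised to the power $1/(1+\alpha)$. We prove that unbiased linear read-outs can approach the cost of this optimum if and only if $\alpha\le 1$ or $\alpha=1+2/n$ for a positive integer $n$. At these isolated exponents, the weights of near-optimal networks concentrate on a lattice. At all other exponents the cost is strictly larger, by a factor of at most $\sqrt2$. For general single-peaked discrimination curves, the worst-case factor by which the best linear read-out misses the Cram\'er-Rao bound is exactly $9$. Finally, we give an exact expression for the mean decision time of symmetric lossless codes.

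\section{Introduction}

This paper is about the compatibility of two stages in the perception of categories: building a good code, and reading it with fixed synaptic weights. Discrimination is typically best near the boundary between two categories. Bonnasse-Gahot and Nadal (2008) explained this by efficient coding. The information lost about the category is governed by the ratio of two Fisher informations, $\Fc$ for the categories and $F_{\text{code}}$ for the neural population, so resources should go where $\Fc$ is large. If the mean of $F_{\text{code}}^\alpha$ is constrained, the optimum is the matching law
\begin{equation}
F_{\text{code}}(x)\propto \Fc(x)^{1/(1+\alpha)}
\label{eq:matching}
\end{equation}
(Bonnasse-Gahot and Nadal, 2023, Appendix A.2; see also 2025).

The decoding stage was studied by Bonnasse-Gahot and Nadal (2012). They showed that the Bayesian decoder is asymptotically efficient, and proposed to implement it by a weighted sum of spike counts followed by a softmax. Their formula for reaction times takes the variance of this sum to equal the Cram\'er-Rao bound at every stimulus. They supported this step by simulations and by universal approximation. Universal approximation, however, controls only the mean of the sum. It leaves open whether any population obeying (\ref{eq:matching}) can be read linearly without loss.

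Linear decoders have mostly been compared with the Cram\'er-Rao bound for prescribed families of tuning curves (Seung and Sompolinsky, 1993; Salinas and Abbott, 1994). Exact attainment of the bound requires an exponential family (Wijsman, 1973; M\"uller-Funk et al., 1989), and such families also underlie linear probabilistic population codes (Ma et al., 2006). Our question therefore leads to that of deciding which functions are variance functions of exponential families. This has been settled for several classes, including quadratics (Morris, 1982), powers (Bar-Lev and Enis, 1986) and cubics (Letac and Mora, 1990), and Letac (2016) gives elliptic examples. The matching law produces the powers of the hyperbolic cosine, for which we know of no earlier classification.

After presenting the model in Section~\ref{sec:model}, we establish three points in Section~\ref{sec:results}.

$\bullet$ First point: optimal read-out. We characterize the discrimination curves that can be read with vanishing loss, with no restriction on the number of cells or the size of the weights. For two Gaussian categories of equal variance, we deduce our main result. Jointly optimizing the code and an unbiased linear read-out reaches the ideal cost exactly when
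\[
0<\alpha\le1\qquad\text{or}\qquad \alpha\in\Big\{3,\ 2,\ \tfrac53,\ \tfrac32,\ \tfrac75,\ \dots\Big\}.
\]

$\bullet$ Second point: size of the loss. For the same categories, the loss at the other exponents is a factor of at most $\sqrt2$. Over all single-peaked discrimination curves, the worst-case loss in variance is a factor of exactly $9$. With two peaks it is unbounded.

$\bullet$ Third point: decision process. For symmetric lossless codes, we compute the mean decision time of the limiting process without a diffusion approximation. It involves the Fisher information integrated from the boundary to the stimulus.

Section~\ref{sec:discussion} discusses the meaning and the limits of these results.

\section{Model}
\label{sec:model}

\subsection{Categories}

The stimulus $x$ has a positive continuous density $p$ on a compact interval $X$. There are two categories, with posterior probabilities $P_1(x)$ and $P_2(x)$. We write
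\[
L=\ln\frac{P_2}{P_1},\qquad \Fc=P_1P_2\,L'^2=\frac{L'^2}{4\cosh^2(L/2)} .
\]
Throughout, $L$ is continuously differentiable, $L'>0$, and $L$ vanishes at an interior point $x_f$, the category boundary. By \emph{Gaussian categories} we always mean those of equal variance, restricted to $X$, for which $L(x)=b\,(x-x_f)$.

\subsection{Neural modeling}

\subsubsection{Code and read-out}

A \emph{network} is a finite set of independent Poisson cells, with positive $C^1$ tuning curves $f_i$ and real weights $w_i$. The decision variable is $Z_\tau=\sum_i w_ir_i$, where $r_i$ is the spike count of cell $i$ in $[0,\tau]$. Per unit time, its mean and variance and the Fisher information of the population are
\[
M=\sum_i w_if_i,\qquad V=\sum_i w_i^2f_i,\qquad J=\sum_i\frac{f_i'^2}{f_i}.
\]
Splitting a cell into copies with lower rates changes none of these, so a bound on individual firing rates would be no restriction.

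The network estimates $P_2$ by $1/(1+e^{-Z_\tau/\tau})$. The mean Kullback-Leibler divergence between the true and estimated posteriors tends to zero as $\tau\to\infty$ only if $M=L$. We then call the network \emph{unbiased}. In that case a second-order Taylor expansion shows that the divergence is $\cost/\tau+O(\tau^{-3/2})$, where
\begin{equation}
\cost=\frac12\int p\,P_1P_2\,V\,dx\ \ge\ \frac12\int p\,\frac{\Fc}{J}\,dx .
\label{eq:cost}
\end{equation}
The inequality comes from the Cram\'er-Rao bound $VJ\ge L'^2$, which is the Cauchy-Schwarz inequality applied to $L'=\sum_iw_if_i'$. The right-hand side of (\ref{eq:cost}) is the cost of the ideal decoder found by Bonnasse-Gahot and Nadal (2012).

\subsubsection{Two measures of the loss}

A \emph{discrimination curve} is a positive continuous function $F$ on $X$, regarded as a prescribed value of $F_{\text{code}}$. Its Cram\'er-Rao variance is $v=L'^2/F$. We set
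\[
\Lambda(F)=\inf\Big\{\max_X V/v\ :\ \text{unbiased networks with }J=F\Big\}\ \ge1,
\]
and call $F$ \emph{lossless} if $\Lambda(F)=1$.

Alternatively, we fix $\alpha,B>0$ and impose only the budget $\int pJ^\alpha dx\le B$. H\"older's inequality gives
\[
\int p\,\Fc^{\alpha/(1+\alpha)}dx\le\Big(\int p\,\frac{\Fc}{J}\,dx\Big)^{\alpha/(1+\alpha)}\Big(\int pJ^\alpha dx\Big)^{1/(1+\alpha)} .
\]
Hence the ideal cost is smallest when $J=F_\alpha$, the multiple of $\Fc^{1/(1+\alpha)}$ that exhausts the budget. Writing $\cost_\alpha$ for this minimum, we set
\[
\mathcal R(\alpha)=\inf\big\{\cost/\cost_\alpha\ :\ \text{unbiased networks within the budget}\big\}.
\]
By definition, $1\le\mathcal R(\alpha)\le\Lambda(F_\alpha)$.

Our constructions will meet the constraints only approximately. The following lemma, proved in Appendix~\ref{app:adjust}, shows that this is enough. It also shows that allowing a vanishing bias would not change $\Lambda$.

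\begin{lemma}\label{lem:adjust}
Let $k_1,k_2>0$. Suppose that for every $\eta>0$ there is a finite weighted population with nonnegative $C^1$ tuning curves such that $J\le(k_1+\eta)F$, $V\le(k_2+\eta)v$, and $M-L$ is uniformly within $\eta$ of a constant. (Here $f'^2/f=0$ where $f=0$.) Then $\Lambda(F)\le k_1k_2$.
\end{lemma}

\section{Results}
\label{sec:results}

We first reduce losslessness to a property of the function $v$, and then decide this property for the matching law. We next bound the loss for single-peaked curves, and end with reaction times.

\subsection{Optimal read-out}

\subsubsection{Characterization of the lossless curves}

Given $F$, we label stimuli by
\[
\theta(x)=\int_{x_f}^x\frac{F}{L'}\,dx .
\]
This variable ranges over a compact interval $\Theta$ with $0$ in its interior. With a dot denoting $d/d\theta$, we have
\begin{equation}
\dot L=v,\qquad \sum_i\dot f_i^2/f_i=v\,J/F .
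\label{eq:theta}
\end{equation}
For an unbiased network, whatever its Fisher information, define the \emph{defect}
\begin{equation}
D=\sum_i\frac{(\dot f_i-w_if_i)^2}{f_i}=v\,\frac JF-2v+V .
\label{eq:defect}
\end{equation}

\begin{result}\label{res:char}
The following are equivalent.
\begin{enumerate}
\item[(a)] $F$ is lossless.
\item[(b)] Some sequence of unbiased networks has $\int_\Theta D\,d\theta\to0$.
\item[(c)] There is a finite positive measure $\nu$ on $\mathbb R$ such that
\begin{equation}
v(\theta)=\int e^{w\theta}\,\nu(dw)\qquad(\theta\in\Theta).
\label{eq:laplace}
\end{equation}
\end{enumerate}
The measure $\nu$ is then unique. Along any sequence as in (b), and for any bounded continuous $g$,
\begin{equation}
\sum_i g(w_i)\,w_i^2f_i(\theta)\ \longrightarrow\ \int g(w)\,e^{w\theta}\,\nu(dw)\qquad\text{in measure on }\Theta .
\label{eq:weights}
\end{equation}
\end{result}

If $D=0$, each $f_i$ is proportional to $e^{w_i\theta}$, which is the classical case of equality. The work lies in showing that this structure persists in the limit, even when some weights diverge.

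\step{From (a) to (b).} When $J=F$, the defect is $V-v$.

\step{From (b) to (c).} Put $h_i=\sqrt{f_i}$ and $e_i=2\dot h_i-w_ih_i$, so that $D=\sum_ie_i^2$. Let $\tilde h_i$ be the multiple of $e^{w_i\theta/2}$ that agrees with $h_i$ at the right end of $\Theta$ if $w_i>0$, and at the left end otherwise. The difference $d_i=h_i-\tilde h_i$ satisfies $2\dot d_i-w_id_i=e_i$. Therefore
\[
\int_\Theta e_i^2=\int_\Theta\big(4\dot d_i^2+w_i^2d_i^2\big)-2w_i\big[d_i^2\big]_{\min\Theta}^{\max\Theta}\ \ge\ \int_\Theta w_i^2d_i^2 ,
\]
since the chosen end point makes the boundary contribution nonnegative. Let $\tilde v=\sum_iw_i^2\tilde h_i^2$, a function of the form (\ref{eq:laplace}). By the triangle inequality,
\begin{equation}
\int_\Theta\big(\sqrt V-\sqrt{\tilde v}\big)^2\le\int_\Theta\sum_iw_i^2d_i^2\le\int_\Theta D .
\label{eq:stab}
\end{equation}
The Cram\'er-Rao bound reads $J/F\ge v/V$, so (\ref{eq:defect}) also gives
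\[
D\ge (V-v)^2/V\ge\big(\sqrt V-\sqrt v\big)^2 .
\]
Hence $\int(\sqrt v-\sqrt{\tilde v})^2\le4\int D$, and $\tilde v\to v$ in $L^1(\Theta)$ along the sequence.

The functions $\tilde v$ are convex and $v$ is continuous, so convergence holds at every interior point. By the continuity theorem for moment generating functions, (\ref{eq:laplace}) holds in the interior for a unique $\nu$. Moreover $\sum_iw_i^2\tilde h_i(\theta)^2\delta_{w_i}$ converges weakly to $e^{w\theta}\nu(dw)$ for each interior $\theta$. Monotone convergence, applied separately to $w>0$ and $w<0$, extends (\ref{eq:laplace}) to the end points. Finally,
\[
\sum_iw_i^2\,|h_i^2-\tilde h_i^2|\le\Big(\sum_iw_i^2d_i^2\Big)^{1/2}\big(\sqrt V+\sqrt{\tilde v}\big)
\]
tends to zero in $L^1(\Theta)$ by (\ref{eq:stab}). This proves (\ref{eq:weights}).

\step{From (c) to (a).} By truncating and discretizing $\nu$, we approximate $v$ uniformly on $\Theta$ by finite sums $\tilde v=\sum_i\nu_ie^{w_i\theta}$ with $\nu_i>0$ and $w_i\neq0$. Take cells with weights $w_i$ and tuning curves
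\begin{equation}
f_i=\nu_i\,w_i^{-2}\,e^{w_i\theta}.
\label{eq:cells}
\end{equation}
Then $\dot M=V=\sum_i\dot f_i^2/f_i=\tilde v$. By (\ref{eq:theta}), Lemma~\ref{lem:adjust} applies with $k_1=k_2=1$.\hfill$\square$

\subsubsection{Powers of the hyperbolic cosine}

For Gaussian categories, the Cram\'er-Rao variance of $F_\alpha$ is
\begin{equation}
v\propto\cosh^c(L/2),\qquad c=\frac2{1+\alpha}.
\label{eq:c}
\end{equation}
The main result thus rests on the following classification.

\begin{lemma}\label{lem:cosh}
Let $v=A\cosh^c(\kappa L)$ with $A,\kappa,c>0$. Then (\ref{eq:laplace}) holds if and only if $c\ge1$ or $c=n/(n+1)$ for a positive integer $n$. In the first case $\nu$ has a density. In the second it is carried by $\omega\,(n+2\mathbb Z)$ for some $\omega>0$.
\end{lemma}

\step{Passing to the imaginary axis.} Replacing $L$ by $\kappa L$ and $\theta$ by $\kappa A\theta$, we may assume $A=\kappa=1$. Then $L(\theta)$ solves $\dot L=\cosh^cL$ with $L(0)=0$. It is real analytic on an open interval containing $\Theta$, and holomorphic near $0$. The function $y(t)=-iL(it)$ satisfies
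\begin{equation}
y'=\cos^c y,\qquad y(0)=0,
\label{eq:y}
\end{equation}
and $v(it)=y'(t)$ near $0$. In this proof, primes denote $d/dt$. The solution of (\ref{eq:y}) is real analytic on $(-T,T)$, where $T=\int_0^{\pi/2}\cos^{-c}y\,dy$ is finite exactly when $c<1$.

We use the following classical facts (Lukacs, 1970, \S7.1). If the Fourier transform of a finite positive measure agrees near $0$ with a holomorphic function, then its Laplace transform converges on an open interval around $0$. That transform is holomorphic in the corresponding vertical strip, and the finite end points of the largest such interval are singular points. Since $v$ is analytic along $\Theta$, it follows that (\ref{eq:laplace}) holds if and only if
\begin{equation}
y'\ \text{agrees near $0$ with a characteristic function }\varphi(t)=\int e^{iwt}\,\nu(dw).
\label{eq:crit}
\end{equation}
In that case $\varphi$ is real analytic on the whole real line.

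\step{Necessity.} Suppose that $c<1$ and that (\ref{eq:crit}) holds. By analyticity, $\varphi=\cos^cy$ on all of $(-T,T)$. Put $z=\pi/2-y$. As $t\uparrow T$, we have $T-t\sim z^{1-c}/(1-c)$, so
\[
\varphi(t)\sim\big((1-c)(T-t)\big)^{c/(1-c)} .
\]
But $\varphi$ is analytic at $T$, so the order of this zero is a positive integer $n$. Thus $c=n/(n+1)$.

\step{A change of unknown.} For $c=1$ we have $y'=1/\cosh t$, the characteristic function of the density $1/(2\cosh(\pi w/2))$. For $c\ne1$, put $Y=\cos^{1-c}y$. Then $Y'=(c-1)\sin y$, and so
\begin{equation}
Y''=(c-1)\,Y^{\frac{1+c}{1-c}},\qquad Y(0)=1,\quad Y'(0)=0,\qquad y'=Y^{\frac c{1-c}} .
\label{eq:Y}
\end{equation}

\step{Sufficiency for $c>1$.} Let $\mathcal N$ be the class of functions
\[
\psi(t)=\int\frac{1-\cos wt}{w^2}\,\rho(dw),
\]
with $\rho$ finite, positive and symmetric. The integrand is $t^2/2$ at $w=0$. For $\psi\in\mathcal N$ and $\lambda>0$, the function $e^{-\lambda\psi}$ is a characteristic function, by the L\'evy-Khintchine formula. As in Schoenberg (1938), so is the mixture
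\begin{equation}
(1+\psi)^{-r}=\frac1{\Gamma(r)}\int_0^\infty\lambda^{r-1}e^{-\lambda}\,e^{-\lambda\psi}\,d\lambda\qquad(r>0).
\label{eq:mix}
\end{equation}
Conversely, if $\chi$ is a real characteristic function, then $\int_0^t(t-s)\chi(s)\,ds$ belongs to $\mathcal N$.

Put $q=(c+1)/(c-1)>0$, and solve (\ref{eq:Y}) by the iteration
\[
Y_0=1,\qquad Y_{k+1}(t)=1+(c-1)\int_0^t(t-s)\,Y_k(s)^{-q}\,ds .
\]
The two observations above give $Y_k-1\in\mathcal N$ for all $k$, by induction. The iterates stay in $[1,\infty)$, where $u\mapsto u^{-q}$ is Lipschitz, so they converge to $Y$ locally uniformly on $\mathbb R$. By (\ref{eq:mix}) and L\'evy's continuity theorem, $y'=\lim_kY_k^{-c/(c-1)}$ is a characteristic function. It is positive with integral $\pi$, so $\nu$ has a density.

\step{Sufficiency for $c=n/(n+1)$.} Now (\ref{eq:Y}) is the anharmonic oscillator
\[
Y''=-\frac{Y^{2n+1}}{n+1},\qquad Y(0)=1,\quad Y'(0)=0,
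\]
and $y'=Y^n$ near $0$. We show that the solution of this equation on $\mathbb R$ has nonnegative Fourier coefficients. The device is the majorant property of even powers (Hardy and Littlewood, 1935), applied to a variational problem as in Lenzmann and Sok (2021).

Consider the real, absolutely continuous functions $g$ with $g(t+\pi)=-g(t)$ and $\int_0^{2\pi}g'^2\le1$. Their Fourier series $\sum_ka_ke^{ikt}$ contain only odd $k$ and converge absolutely. They form a compact set for the uniform norm, so one of them maximizes
\[
\frac1{2\pi}\int_0^{2\pi}g^{2n+2}=\sum_{k_1+\dots+k_{2n+2}=0}a_{k_1}\cdots a_{k_{2n+2}} .
\]
Replacing each $a_k$ by $|a_k|$ preserves the constraints and does not decrease this sum. We may therefore choose a maximizer with $a_k=a_{-k}\ge0$. It is even, and $g(0)>0$.

The function $g^{2n+1}$ also changes sign under $t\mapsto t+\pi$. The Euler-Lagrange equation within this symmetry class is therefore the full equation $-g''=\lambda g^{2n+1}$. Multiplying by $g$ and integrating shows that $\lambda>0$. In particular $g$ is $C^2$, and $g'(0)=0$.

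Choose $\omega>0$ with $\omega^2\lambda\,g(0)^{2n}=1/(n+1)$. Uniqueness for the initial value problem gives $Y(t)=g(\omega t)/g(0)$. Thus $Y$ is the characteristic function of a law on the odd multiples of $\omega$. Its power $Y^n$ is that of the $n$-fold convolution, which is carried by $\omega\,(n+2\mathbb Z)$. This proves (\ref{eq:crit}) and the lemma.\hfill$\square$

\subsubsection{Application to Gaussian categories}

\begin{result}\label{res:main}
Consider two Gaussian categories of equal variance, and any $\alpha,B>0$.
\begin{enumerate}
\item[(i)] If $\alpha\le1$, or if $\alpha=1+2/n$ for a positive integer $n$, then $F_\alpha$ is lossless and $\mathcal R(\alpha)=1$.
\item[(ii)] If $\alpha=1+2/n$, every sequence of unbiased networks within the budget with $\cost\to\cost_\alpha$ satisfies (\ref{eq:weights}), with $\nu$ carried by a lattice $\omega\,(n+2\mathbb Z)$.
\item[(iii)] For every other $\alpha$, we have $1<\mathcal R(\alpha)\le\sqrt2$. If in addition $\alpha<3$, then $\mathcal R(\alpha)\le2^{1/12}<1.06$.
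\end{enumerate}
\end{result}

\step{The lossless exponents.} By (\ref{eq:c}), $c\ge1$ means $\alpha\le1$, and $c=n/(n+1)$ means $\alpha=1+2/n$. So (i) follows from Lemma~\ref{lem:cosh} and Result~\ref{res:char}.

\step{Near-optimal networks have a small defect.} Let $\alpha>1$ and $F=F_\alpha$. By the matching law, the densities $pF^\alpha$ and $p\Fc/F=pP_1P_2v$ are proportional. Let $\Pi$ be the probability measure they define. Any unbiased network within the budget satisfies
\[
\int(J/F)^\alpha\,d\Pi\le1,\qquad\int(V/v)\,d\Pi=\cost/\cost_\alpha .
\]
Jensen's inequality gives $\int(J/F)\,d\Pi\le1$. Hence, by (\ref{eq:defect}),
\[
\int(D/v)\,d\Pi\le\cost/\cost_\alpha-1 .
\]
Since $D\ge0$ and $\Pi$ has a positive continuous density, $\cost\to\cost_\alpha$ implies $\int D\,d\theta\to0$. Result~\ref{res:char} and Lemma~\ref{lem:cosh} now give (ii), as well as the strict inequality in (iii).

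\step{Upper bounds.} Write $v=A\cosh^cu$ with $u=L/2$. Take an exponent $c_0>0$ allowed by Lemma~\ref{lem:cosh}, and put $v_0=A\cosh^{c_0}(cu/c_0)$. The curve $L'^2/v_0=F\,v/v_0$ is lossless.

The function $\ln(v/v_0)$ is even in $u$, vanishes at $0$, and tends to $(c_0-c)\ln2$ at infinity. Its derivative $c\,(\tanh u-\tanh(cu/c_0))$ has constant sign for $u>0$. Applying Lemma~\ref{lem:adjust} with $k_1=\max v/v_0$ and $k_2=\max v_0/v$, we obtain
\[
\mathcal R(\alpha)\le\Lambda(F_\alpha)\le2^{|c-c_0|}.
\]
Every $c\in(0,1)$ is within $1/2$ of an allowed $c_0$. Every $c\in(1/2,1)$ is within $1/12$ of one.\hfill$\square$

\step{Examples.} For $\alpha=1$, the measure $\nu$ is a multiple of a hyperbolic secant law. For $\alpha=3$, we have $Y(t)=\operatorname{cn}(t/\sqrt2)$ with modulus $1/\sqrt2$. Jacobi's Fourier series then shows that $\nu$ gives each weight $k\omega$, $k$ odd, a mass proportional to $1/\cosh(k\pi/2)$.

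The limit $\alpha\to0$ of the matching law is $F\propto\Fc$. Here $v\propto\cosh^2(L/2)$ whatever $L$ is, so this curve is lossless for all the categories of Section~\ref{sec:model}, Gaussian or not. No other power $\Fc^a$ has this property. Indeed, for $a\ne1$ one can choose $L$ so that $v\propto L'^{\,2-2a}(P_1P_2)^{-a}$ has a strict interior local maximum. This is impossible under (\ref{eq:laplace}), which makes $v$ convex in $\theta$.

\subsection{Size of the loss for other discrimination curves}

We call $F$ \emph{single-peaked} if every set $\{F\ge t\}$ is an interval, possibly empty. For Gaussian categories $F=b^2/v$, so the convexity just noted shows that every lossless curve is single-peaked. The converse holds up to a factor that can be determined exactly.

\begin{result}\label{res:nine}
For two Gaussian categories of equal variance, every single-peaked discrimination curve has $\Lambda(F)\le9$. No smaller constant has this property.
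\end{result}

\step{A population that rectifies.} Fix $\varepsilon>0$. For $j\in\mathbb Z$, consider cells with weights $w_j=e^{j\varepsilon}$, whose rates depend on a real input $z$ through
\[
\phi_j(z)=\tfrac\varepsilon2\,w_j^2z^4e^{-w_jz}\quad(z>0),\qquad\phi_j(z)=0\quad(z\le0).
\]
For $z>0$, put $u_j=w_jz$. The mean, the variance and the Fisher information about $z$ are, respectively,
\[
z\cdot\frac\varepsilon2\sum_ju_j^3e^{-u_j},\qquad
\frac\varepsilon2\sum_ju_j^4e^{-u_j},\qquad
\frac\varepsilon2\sum_ju_j^2(4-u_j)^2e^{-u_j}.
\]
These are Riemann sums, in the variable $\ln u$, of integrable functions of bounded variation. They therefore equal $z(1+O(\varepsilon))$, $3+O(\varepsilon)$ and $3+O(\varepsilon)$, uniformly in $z>0$.

Keeping only finitely many cells lowers the last two quantities. The series for the mean converges uniformly for bounded $z$, because $w^3z^4e^{-wz}\le\min(w^3z^4,5/w)$. So a finite population approximates $\max(z,0)$ uniformly on any bounded interval. Its variance and Fisher information are at most $3+O(\varepsilon)$ for $z>0$, and vanish for $z\le0$.

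\step{The upper bound.} For $\eta>0$, the step function $\bar v=\eta\sum_{k\ge1}\mathbf 1_{\{v>k\eta\}}$ satisfies $v-\eta\le\bar v\le v$. Each set $\{v\le k\eta\}$ is a closed interval or is empty. On $\Theta$, therefore, $\bar v/\eta$ is a finite sum of indicators of half-lines $\{\pm(\theta-\theta_0)>0\}$.

To each half-line we assign a finite rectifying population with rates $\eta\,\phi_j(\pm(\theta-\theta_0))$ and weights $\pm w_j$. The total mean approximates a primitive of $\bar v$, and hence $L$ up to a constant. The total variance and the total Fisher information about $\theta$ are both at most $(3+O(\varepsilon))\,v$. By (\ref{eq:theta}), Lemma~\ref{lem:adjust} applies with $k_1=k_2=3$, and so $\Lambda(F)\le9$.

Appendix~\ref{app:sharp} shows that a tall narrow peak on a flat background makes $\Lambda(F)$ arbitrarily close to $9$.\hfill$\square$

\step{Two peaks.} For an unbiased network and $x_1<x_2$,
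\begin{align*}
L(x_2)-L(x_1)&=\sum_i\Big(\sqrt{f_i(x_2)}-\sqrt{f_i(x_1)}\Big)\,w_i\Big(\sqrt{f_i(x_2)}+\sqrt{f_i(x_1)}\Big)\\
&\le\frac{\sqrt{V(x_1)}+\sqrt{V(x_2)}}2\int_{x_1}^{x_2}\sqrt J\,dx .
\end{align*}
This is a Poisson form of the known Hellinger bounds on a change of expectation (Nishiyama, 2020; Derumigny and Schmidt-Hieber, 2020). For Gaussian categories it gives
\[
\Lambda(F)\ \ge\ \min\{F(x_1),F(x_2)\}\Big/\Big(\frac1{x_2-x_1}\int_{x_1}^{x_2}\sqrt F\,dx\Big)^2 .
\]
Two narrow peaks separated by a deep trough thus force an arbitrarily large loss.

\subsection{Reaction times}

Let $F$ be lossless, and suppose that $v$ is an even function of $L$, as in Result~\ref{res:main}(i). Then $\nu$ is symmetric. The characteristic exponent of the decision variable of an unbiased network is
\[
izL+\sum_j\big(e^{izw_j}-1-izw_j\big)f_j .
\]
Along a sequence as in Result~\ref{res:char}(b), Eq.~(\ref{eq:weights}) shows that this converges, in measure on $\Theta$, to
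\[
K(\theta+iz)-K(\theta),\qquad K(\theta)=\int\frac{e^{w\theta}-1-w\theta}{w^2}\,\nu(dw).
\]
We have used $\dot K=L$. Let $Z$ now be the L\'evy process with this limiting exponent. The decision is taken at the first time $\tau_d$ at which $|Z|\ge\gamma$, and category 2 is chosen if $Z_{\tau_d}>0$. Write $G=|Z_{\tau_d}|\ge\gamma$ for the level actually reached, and $\langle\cdot\rangle_x$ for the expectation given $x$.

\begin{result}\label{res:rt}
For this process and $x\neq x_f$,
\begin{equation}
P(\text{choice }2\,|\,x)=\Big\langle\frac1{1+e^{-2\theta G}}\Big\rangle_x,\qquad
\langle\tau_d\rangle_x=\frac{\langle G\tanh(\theta G)\rangle_x}{L}\ \ge\ \frac\gamma L\tanh(\gamma\theta).
\label{eq:rt}
\end{equation}
\end{result}

The argument is the classical one of sequential analysis (Wald, 1947; Link and Heath, 1975). The process is nondegenerate, so $\tau_d$ has a finite mean. Up to time $\tau_d$, the law of $Z$ given $x$ has density $\exp(\theta Z_{\tau_d}-\tau_dK(\theta))$ with respect to its law given $x_f$. The latter is invariant under $Z\mapsto-Z$. Given $(\tau_d,G)$, the odds of the two signs are therefore $e^{2\theta G}$. This yields the choice probability, and $\langle Z_{\tau_d}\rangle_x=\langle G\tanh(\theta G)\rangle_x$. Wald's identity $\langle Z_{\tau_d}\rangle_x=L\langle\tau_d\rangle_x$ gives the mean time. The inequality holds because $G\ge\gamma$ and $\theta$ has the sign of $L$.\hfill$\square$

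\step{Comparison with the diffusion formula.} For Gaussian categories, put $\beta=\gamma/b$. The lower bound in (\ref{eq:rt}) and the first-passage formula of Bonnasse-Gahot and Nadal (2012) are, respectively,
\[
\frac\beta{x-x_f}\tanh\Big(\beta\int_{x_f}^xF\Big)
\qquad\text{and}\qquad
\frac\beta{x-x_f}\tanh\big(\beta\,(x-x_f)\,F(x)\big).
\]
The curves $F_\alpha$ decrease strictly away from the boundary. For the lossless exponents, the diffusion formula thus strictly underestimates the mean decision time of the limiting process at every $x\ne x_f$.

\section{Discussion}
\label{sec:discussion}

\subsection{Coding and read-out}

Optimizing a code for the ideal decoder, and then reading it linearly, is justified for Gaussian categories exactly at the exponents of Result~\ref{res:main}(i). These include the linear, quadratic and cubic budgets, and exclude the quartic one. At the excluded exponents the obstruction is strict but moderate, so the optimal cost remains a good approximation. For an arbitrary single-peaked curve, such as one interpolated from discrimination data, more caution is needed. Even the best population may have a variance almost nine times the Cram\'er-Rao value at some stimuli.

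These limits concern weighted sums with fixed weights. They do not contradict the efficiency of the Bayesian decoder. Nor do they apply to decoders with further nonlinear stages, such as that of Ganguli and Simoncelli (2014).

\subsection{Neural signatures}

Many populations share a given discrimination curve. If one also asks for a lossless read-out, the curve determines through (\ref{eq:weights}) how the variance is distributed over synaptic strengths. At the isolated exponents this distribution is discrete, although nothing in the model discretizes the weights. For even $n$ the lattice contains $0$. An atom there represents cells with vanishing weights and a high total rate, which add a Brownian component to the decision variable.

The tuning curves (\ref{eq:cells}) are monotone. Since zero defect forces this form, a finite population of bell-shaped cells with peaks inside $X$ cannot saturate the bound at every stimulus.

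\subsection{Concluding remarks}

We have treated two categories, a one-dimensional stimulus with increasing log-odds, and independent Poisson cells, at leading order in the inverse observation time. Losslessness refers to an infimum, and approaching it may require many cells and a wide range of weights. Between the isolated exponents we have bounded $\mathcal R(\alpha)$ but not computed it. The structure of the optimal networks there remains open, as does the extension to more categories.

\appendix

\section{Adjusting an approximate network}
\label{app:adjust}

We prove Lemma~\ref{lem:adjust}. Identify $X$ with $[0,1]$, and for $0<\delta<1$ put
\[
S_\delta f(x)=\int_0^1f\big((1-\delta)x+\delta u\big)\,du .
\]
Then $(S_\delta f)'=(1-\delta)S_\delta(f')$, and $|(S_\delta f)'|\le2\|f\|_\infty/\delta$. For $f\ge0$, the Cauchy-Schwarz inequality gives $(S_\delta(f'))^2\le S_\delta f\cdot S_\delta(f'^2/f)$.

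Apply $S_\delta$ to every tuning curve. The mean becomes $S_\delta M$, the variance becomes $S_\delta V$, and the Fisher information is at most $S_\delta J$. As $\delta\to0$, we have $S_\delta F\to F$ and $S_\delta v\to v$ uniformly, and $S_\delta L\to L$ in $C^1$.

Next add a small positive constant to each tuning curve, which does not increase the Fisher information. Any constant offset $d\neq0$ in the mean can be cancelled by one cell with a small weight $w$ of the opposite sign and constant rate $|d/w|$. This cell adds $|dw|$ to the variance and nothing to the Fisher information.

Given $\zeta>0$, choose first $\delta$ and then $\eta\ll\delta$ small enough. We obtain a network with
\[
J\le k_1F+\zeta,\qquad V\le k_2v+\zeta,\qquad|e|,\,|e'|\le\zeta,\quad\text{where }e=L-M .
\]
Add two cells with weights $\pm1$ and rates $\zeta\pm e/2$. They make the network unbiased, and add $2\zeta$ to $V$ and at most $\zeta$ to $J$.

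Now divide all rates by $\lambda=k_1+2\zeta/\min F$, and multiply all weights by $\lambda$. The mean is unchanged, $J\le F$, and $V\le\lambda(k_2v+3\zeta)$. Finally, a cell of weight zero and rate
\[
\Big(1+\frac12\int_0^x\sqrt{F-J}\Big)^2
\]
raises the Fisher information to exactly $F$. Letting $\zeta\to0$ proves the lemma.\hfill$\square$

\section{The constant 9 cannot be lowered}
\label{app:sharp}

Take $X=[-1,1]$ and $L(x)=x$. For $R\ge2$, consider the single-peaked curve
\[
\sqrt{F(x)}=1+R\max(1-R^2|x|,\,0).
\]
Then $v\le1$ and $v(0)\le R^{-2}$. Suppose that an unbiased network has $J=F$ and $V\le\lambda v$, with $\lambda\le10$.

On $x\ge0$ we use the coordinate $s=\int_0^x\sqrt F$. Its range contains $[0,1]$, and $x\ge s-1/(2R)$. Primes now denote $d/ds$. Let $h$ be the vector $(\sqrt{f_i})_i$, let $W$ be the diagonal matrix of the weights, and put
\[
H(s)=h(s)-h(0),\qquad Q=H\cdot WH=x-2H\cdot Wh(0).
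\]
We have $|H'|=1/2$, $|H|\le s/2$ and $|Wh(0)|\le\sqrt\lambda/R$. It follows that
\begin{equation}
|WH|\le\sqrt\lambda\,\Big(1+\frac1R\Big),\qquad|Q|\le\sqrt\lambda\,s,\qquad Q\ge s\Big(1-\frac{\sqrt\lambda}R\Big)-\frac1{2R}.
\label{eq:Q}
\end{equation}
We use a factorization of the kind familiar from the ground state of the hydrogen atom, which is checked by expanding both sides:
\[
\frac1s\Big|2H'+\frac{WH}3-\frac{4H}s\Big|^2
=\frac{4|H'|^2+|WH|^2/9}s-\frac{2Q}{s^2}+\Big(\frac{2Q}{3s}-\frac{8|H|^2}{s^2}\Big)' .
\]
Integrate over $[1/R,1]$. The left-hand side is nonnegative, and the total derivative contributes at most $\frac43\sqrt\lambda+2$. By (\ref{eq:Q}),
\[
0\le\Big(1+\frac\lambda9\Big(1+\frac1R\Big)^2-2\Big(1-\frac{\sqrt\lambda}R\Big)\Big)\ln R+\frac43\sqrt\lambda+3 .
\]
Hence $\lambda\ge9-O(1/\ln R)$, with an absolute implied constant. Together with the upper bound, this gives $\Lambda(F)\to9$ as $R\to\infty$.\hfill$\square$

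\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Bar-Lev, S. K. and Enis, P. (1986). Reproducibility and natural exponential families with power variance functions. \emph{Ann. Statist.} 14, 1507--1522.

Bonnasse-Gahot, L. and Nadal, J.-P. (2008). Neural coding of categories: information efficiency and optimal population codes. \emph{J. Comput. Neurosci.} 25, 169--187.

Bonnasse-Gahot, L. and Nadal, J.-P. (2012). Perception of categories: from coding efficiency to reaction times. \emph{Brain Res.} 1434, 47--61. arXiv:1102.4749.

Bonnasse-Gahot, L. and Nadal, J.-P. (2023). Information theoretic study of the neural geometry induced by category learning. arXiv:2311.15682.

Bonnasse-Gahot, L. and Nadal, J.-P. (2025). Category learning in deep neural networks: information content and geometry of internal representations. arXiv:2510.19021.

Derumigny, A. and Schmidt-Hieber, J. (2020). On lower bounds for the bias-variance trade-off. arXiv:2006.00278.

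Ganguli, D. and Simoncelli, E. P. (2014). Efficient sensory encoding and Bayesian inference with heterogeneous neural populations. \emph{Neural Comput.} 26, 2103--2134.

Hardy, G. H. and Littlewood, J. E. (1935). Notes on the theory of series (XIX): a problem concerning majorants of Fourier series. \emph{Quart. J. Math.} 6, 304--315.

Lenzmann, E. and Sok, J. (2021). A sharp rearrangement principle in Fourier space and symmetry results for PDEs with arbitrary order. \emph{Int. Math. Res. Not.}

Letac, G. (2016). Associated natural exponential families and elliptic functions. In \emph{The Fascination of Probability, Statistics and their Applications}. Springer.

Letac, G. and Mora, M. (1990). Natural real exponential families with cubic variance functions. \emph{Ann. Statist.} 18, 1--37.

Link, S. W. and Heath, R. A. (1975). A sequential theory of psychological discrimination. \emph{Psychometrika} 40, 77--105.

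Lukacs, E. (1970). \emph{Characteristic Functions}, 2nd ed. Griffin.

Ma, W. J., Beck, J. M., Latham, P. E. and Pouget, A. (2006). Bayesian inference with probabilistic population codes. \emph{Nat. Neurosci.} 9, 1432--1438.

Morris, C. N. (1982). Natural exponential families with quadratic variance functions. \emph{Ann. Statist.} 10, 65--80.

M\"uller-Funk, U., Pukelsheim, F. and Witting, H. (1989). On the attainment of the Cram\'er-Rao bound in $\mathbb L_r$-differentiable families of distributions. \emph{Ann. Statist.} 17, 1742--1748.

Nishiyama, T. (2020). A tight lower bound for the Hellinger distance with given means and variances. arXiv:2010.13548.

Salinas, E. and Abbott, L. F. (1994). Vector reconstruction from firing rates. \emph{J. Comput. Neurosci.} 1, 89--107.

Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. \emph{Ann. of Math.} 39, 811--841.

Seung, H. S. and Sompolinsky, H. (1993). Simple models for reading neuronal population codes. \emph{Proc. Natl. Acad. Sci. USA} 90, 10749--10753.

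Wald, A. (1947). \emph{Sequential Analysis}. Wiley.

Wijsman, R. A. (1973). On the attainment of the Cram\'er-Rao lower bound. \emph{Ann. Statist.} 1, 538--542.

\endgroup
\end{document}
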